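# Proportional Fairness in Spatial Random Access Networks with Any Number of Channels per User: Global Convergence and Convergence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study slotted ALOHA on an interference graph, where each user transmits on $M$ of $K$ collision channels. Cohen, Nedić and Srikant gave a distributed algorithm that attains proportional fairness in the limit when $M=1$. They left open both the case $M\ge2$ and the convergence time. We give an algorithm for every $M$ and every graph. In the limit, with arbitrarily high probability, its channel allocation is optimal and its attempt probabilities are arbitrarily close to optimal. On unit disk graphs, and more generally on graphs of polynomially bounded independence, its expected geometric mean rate is at least $1-\epsilon$ times the optimum after $O(\epsilon^{-1}\log^2(K/\epsilon))$ synchronous broadcast rounds, and at all later times. Neither this bound nor the number of scalars per packet depends on the number of users, their density or their rates. Local computation is exponential in a polynomial of $K/\epsilon$. We also show that $\Omega(1/\epsilon)$ rounds are necessary already for $K=2$. When $K$ and $M$ are part of the input, no polynomial-time algorithm has approximation ratio $o(K)$ unless P = NP.

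***Index Terms***: Proportional fairness, multi-channel ALOHA, potential games, distributed learning, convergence time.

## I. Introduction

In shared spectrum, each user must decide which channels to occupy and how often to transmit. Both decisions affect nearby users. Proportional fairness resolves the conflict by maximizing the sum of the logarithms of the rates, or equivalently their geometric mean.

We work in the model of Cohen, Nedić and Srikant [1]. There are $N$ users and $K$ collision channels, and a graph specifies who interferes with whom. Each user selects $M$ channels and one attempt probability. We ask whether the users can find a proportionally fair operating point by exchanging packets with their neighbors, and how long this takes.

### A. Distributed Learning for Fair Spectrum Access

Theorem 6 of [1] states that, for $M=1$, noisy best response for fairness (NBRF) is at a global optimum with probability arbitrarily close to one as time tends to infinity. Footnote 2 of [1] poses a tractable solution for $M\ge2$ as an open question, and the conclusion lists convergence time as another. The cooling schedule shown there to be sufficient takes time exponential in $N$.

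Two difficulties stand in the way. First, for $M\ge2$ a rate is a sum over channels. Its logarithm no longer splits into pairwise interference terms, and the optimal attempt probabilities need not lie in the action set of NBRF. Second, a spatial network can be arbitrarily dense. A single neighborhood may contain a constant fraction of the users, so splitting the network into small regions does not produce small subproblems.

### B. Main Results

We first treat all values of $M$.

(i) Each user announces how its rate is divided among its channels. This gives an exact potential game with pairwise interactions whose maximizers are the proportionally fair profiles (Theorem 1).

(ii) At every equilibrium of finite potential, the attempt probabilities in any set of users sum to at most $K$ times the independence number of that set (Theorem 2). This bound is what removes density from the analysis.

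(iii) Our main result, Theorem 3, extends the limit guarantee of [1, Theorem 6] to every $M$, with attempt probabilities resolved to any prescribed precision. It also gives a finite-time guarantee, which to our knowledge is new even for $M=1$. On graphs of polynomially bounded independence, $O(\epsilon^{-1}\log^2(K/\epsilon))$ broadcast rounds reduce the expected loss in log-rate to $\epsilon$ per user, and the bound persists afterwards. Packets have $\mathrm{poly}(K/\epsilon)$ scalars. For fixed $K$ and $\epsilon$, the total computation in these rounds is linear in the size of the graph.

We then show what cannot be improved.

(iv) The dependence of the round count on $\epsilon$ is optimal up to logarithmic factors (Proposition 1).

(v) Our local computation is exponential in $\mathrm{poly}(K/\epsilon)$. If $K$ and $M$ are part of the input and P $\ne$ NP, the best polynomial-time approximation ratio on the same graphs is $\Theta(K)$ (Theorem 4).

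The polynomials in Theorem 3 have high degree. The theorem shows how the problem scales, and we make no claim of practical constants.

### C. Related Work

**Proportional Fairness in ALOHA Networks.** The single-channel problem was solved in [2]. The closest results to ours are [1] and the Gibbs sampler of Hou and Gupta [3]. Both are asymptotic, and in both each rate in the objective comes from one channel. Multi-interface random access is studied in [4] through a different, continuous formulation. Our game reduces to that of [1] when $M=1$, and our limit argument follows the stationary-distribution argument given there.

**Local Optimization on Graphs with Geometry.** Jung, Kohli and Shah [5] approximate the optimum of pairwise models on graphs of polynomial volume growth. Hutchcroft, Rospuskova and Tamuz [6] bound the time that logit dynamics needs in a coordination game on amenable graphs. These guarantees require bounded neighborhoods. Clustering is used for other objectives on graphs of bounded independence in [7], [8], and for Max-Cut with unrestricted packets in [9].

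**Techniques.** We use several known tools:

- The variational formula for the logarithm of a sum is familiar from the EM algorithm [10] and from power control [11].
- Our clusters come from a truncated form of the random shifts of Miller, Peng and Xu [12].
- Within a cluster we adapt exhaustive sampling for dense problems [13], in the batched form of Goldreich, Goldwasser and Ron [14].
- Lemma 1 is a weighted form of the Caro–Wei inequality, which was applied to graphs of bounded independence in [15].
- Proposition 1 uses Linial's parity argument [16].

Section II sets up the model. Section III presents the game, the algorithm and the main theorem. Section IV gives the lower bounds, and Section V concludes. The longer proofs are in the Appendix.

## II. Network Model

The users $\mathcal N=\{1,\dots,N\}$ are the vertices of an undirected graph $G=(\mathcal N,E)$. User $n$ has neighbor set $\mathcal I_n$ and degree $d_n=|\mathcal I_n|$. Its strategy $\sigma_n=(k_n,p_n)$ consists of a set $k_n$ of exactly $M$ channels and an attempt probability $p_n\in[0,1]$. An attempt uses all the channels in $k_n$. Given collision-free rates $u_n(k)\ge0$, the expected rate is

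$$
R_n(\sigma)=p_n\sum_{k\in k_n}u_n(k)v_n(k),\qquad v_n(k)=\prod_{i\in\mathcal I_n:\,k\in k_i}(1-p_i).
$$

The objective is

$$
\Psi(\sigma)=\sum_n\log R_n(\sigma),
$$

and the geometric mean rate is $e^{\Psi/N}$. Every user is assumed to have a channel with $u_n(k)>0$. Rescaling $u_n$ only shifts $\Psi$, so we take $\max_k u_n(k)=1$. Since $e^\Psi$ is continuous and not identically zero, $\Psi$ has a finite maximum $\Psi^*$. Let $\Sigma^*$ be the set of maximizers.

Let $B(n,r)$ be the set of users within $r$ hops of $n$, including $n$. Let $\alpha(S)$ be the largest size of an independent subset of $S$.

**Definition 1.** For $\Gamma\ge1$ and $D\ge0$, the network has *$(\Gamma,D)$-bounded independence* if $\alpha(B(n,r))\le\Gamma r^D$ for all $n$ and all integers $r\ge1$.

This condition does not restrict degrees. In a unit disk graph, an area comparison gives $\alpha(B(n,r))\le(2r+1)^2$, so $(\Gamma,D)=(9,2)$ works. Every graph satisfies the definition with $(\Gamma,D)=(N,0)$.

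Initially, a user knows its own rates, the algorithm's parameters and its identifier. Identifiers are arbitrary distinct scalars. We count packet length in scalars (identifiers, counts or real numbers), and we count elementary real operations and random draws at unit cost.

There are two units of time. In a *round*, every user broadcasts one packet to its neighbors. At an *updating time*, only an independent set of *active* users acts. Active sets are i.i.d. over time, and each user is active with positive probability, as under the backoff mechanism of [1]. A round therefore corresponds to a sweep in which every user has one turn.

## III. Achieving Global Proportional Fairness with Multiple Channels per User

### A. Exact Potential Game Formulation

An *action* of user $n$ is a triple $z_n=(k_n,p_n,q_n)$, where $p_n\in(0,1]$ and $q_n$ is a probability vector supported on $k_n$. We call $q_n$ the *announced shares*. They do not affect transmissions. Write $q(S)=\sum_{k\in S}q(k)$ and $w_n=-\log(1-p_n)$. Any term with a zero coefficient is zero, even if its other factor is infinite. Define

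$$
h_n(z_n)=\log p_n+\sum_k q_n(k)\log\frac{u_n(k)}{q_n(k)},\qquad
c(z_n,z_i)=w_i\,q_n(k_i)+w_n\,q_i(k_n)\ge0 .
$$

The *share game* has utilities and potential

$$
F_n(z)=h_n(z_n)-\sum_{i\in\mathcal I_n}c(z_n,z_i),\qquad
\Phi(z)=\sum_n h_n(z_n)-\sum_{\{n,i\}\in E}c(z_n,z_i).
$$

For $M=1$, $F_n$ is the cooperative utility of [1]. When $R_n(\sigma)>0$, the *actual shares* of user $n$ are $q_n^\sigma(k)=p_nu_n(k)v_n(k)/R_n(\sigma)$ for $k\in k_n$. Below, $\mathrm{KL}$ denotes relative entropy.

**Theorem 1.** *The share game has exact potential $\Phi$, in the sense that $\Phi$ is the sum of $F_n$ and a function of $z_{-n}$. If $\sigma$ is the strategy profile underlying $z$ and all its rates are positive, then*

$$
\Phi(z)=\Psi(\sigma)-\sum_n\mathrm{KL}(q_n\,\|\,q_n^\sigma). \tag{1}
$$

*Otherwise $\Phi(z)=\Psi(\sigma)=-\infty$. Hence $\Phi\le\Psi$, and the maximizers of $\Phi$ are the profiles in $\Sigma^*$ with their actual shares.*

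*Proof.* The terms of $\Phi$ that involve $z_n$ are exactly those of $F_n$. Moreover, $\sum_kq_n(k)\log v_n(k)=-\sum_{i\in\mathcal I_n}w_iq_n(k_i)$, so

$$
\Phi(z)=\sum_n\sum_{k\in k_n}q_n(k)\log\frac{p_nu_n(k)v_n(k)}{q_n(k)} .
$$

The inner sum is $\log R_n-\mathrm{KL}(q_n\|q_n^\sigma)$ if $R_n>0$, and $-\infty$ otherwise. ∎

### B. Nash Equilibria of the Share Game

**Lemma 1.** *For $S\subseteq\mathcal N$ and positive weights $(x_n)_{n\in S}$,*

$$
\sum_{n\in S}\frac{x_n}{x_n+\sum_{i\in\mathcal I_n\cap S}x_i}\le\alpha(S).
$$

*In particular, $\sum_{n\in S}1/(d_n+1)\le\alpha(S)$.*

*Proof.* Give the users of $S$ independent exponential clocks with rates $x_n$. Those whose clocks ring before the clocks of all their neighbors in $S$ form an independent set. Its expected size is the left side. ∎

**Theorem 2.** *Let $z$ be a Nash equilibrium of the share game with $\Phi(z)>-\infty$, for example a maximizer of $\Phi$. Then*

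$$
p_n=\frac1{1+\sum_{i\in\mathcal I_n}q_i(k_n)}\ge\frac1{d_n+1}\quad\text{for all }n, \tag{2}
$$

$$
\sum_{n\in S}p_n\le K\alpha(S)\quad\text{for all }S\subseteq\mathcal N. \tag{3}
$$

*Under $(\Gamma,D)$-bounded independence, it follows that*

$$
\sum_n(d_n+1)p_n\le K\Gamma N. \tag{4}
$$

*Proof.* As a function of $p_n$, the utility is a finite constant plus $\log p_n+b\log(1-p_n)$, where $b=\sum_{i\in\mathcal I_n}q_i(k_n)\le d_n$. Its unique maximizer is $1/(1+b)$, which proves (2).

Fix a channel $k$ and let $S_k=\{n\in S:q_n(k)>0\}$. For $n\in S_k$ we have $k\in k_n$, so (2) gives

$$
1/p_n\ge q_n(k)+\sum_{i\in\mathcal I_n\cap S_k}q_i(k).
$$

Lemma 1 then yields $\sum_{n\in S}p_nq_n(k)\le\alpha(S_k)\le\alpha(S)$. Summing over $k$ proves (3). Finally, $\sum_n(d_n+1)p_n=\sum_i\sum_{n\in B(i,1)}p_n$, so (3) implies (4). ∎

**Remark 1.** NBRF uses only attempt probabilities of the form $1/r$, and these do not suffice for $M=2$. Take two neighbors with unnormalized rates $u_1=(1,15,0)$ and $u_2=(0,15,1)$. If either omits channel 2, then $R_1R_2\le16$. If both use it, then $R_1R_2\le\prod_{n}p_n(16-15p_n)$, with equality for the sets $\{1,2\}$ and $\{2,3\}$. The optimum is therefore $(64/15)^2>16$, at $p_1=p_2=8/15$.

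### C. Distributed Cooperative Learning Algorithm

The algorithm, Clustered Learning for Fairness (CLF), has two phases. Phase I builds a near-optimal profile. Phase II is a noisy local search, which preserves the guarantee of Phase I and provides the limit guarantee.

Given $0<\epsilon\le1/2$, put

$$
\delta=\frac{\epsilon}{17},\qquad \eta=\frac{\delta}{3\log(K\Gamma/\delta)} .
$$

Let $\rho$ be the least positive integer with $\Gamma(\rho+1)^De^{-\eta(\rho-1)}\le\eta$, and put

$$
L=\frac{K\Gamma\rho^D}{\delta},\quad J=\Big\lceil\frac L\delta\Big\rceil,\quad s=\Big\lceil\frac{KL^2}{\delta^2}\Big\rceil,\quad Y=\Big(\frac{4KL}{\delta}\Big)^{(K+1)Js},\quad m=\Big\lceil\frac{8L^2\log(2Y)}{\delta^2}\Big\rceil .
$$

Finally, choose an integer $Q$ and a number $\beta$ with

$$
Q\ge(2N+2+M^2)/\delta,\qquad \beta\ge(K+1)\log(4Q)/\delta. \tag{5}
$$

**Clusters and caps.** Each user $i$ draws an independent exponential variable $X_i$ of mean one. The *leader* of $n$ is the user $i\in B(n,\rho)$ that minimizes $X_ie^{\eta\,\mathrm{dist}(n,i)}$. Users with a common leader form a *cluster*, which need not contain that leader. Let $\partial$ be the set of users with a neighbor in another cluster. A user $n$ in a cluster of size $\nu$ has the cap

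$$
\bar p_n=\begin{cases}L/(\nu+L), & n\notin\partial,\\ \min\{L/(\nu+L),\,1/(d_n+1)\}, & n\in\partial.\end{cases}
$$

An action is *capped* if $p_n\le\bar p_n$. A capped action has $w_n\le L/\nu$.

**Plans and responses.** Fix a cluster $C$ of size $\nu$. Each member independently joins a uniformly random *batch* $j\in\{1,\dots,J\}$. For each batch $j$, the cluster draws *pilots* $i_{j,1},\dots,i_{j,s}$, independently and uniformly from all of $C$.

A *label* is a triple $(S,w,q)$, where

- $S$ is a set of $M$ channels,
- $w\in[0,L/\nu]$ is a multiple of $\delta/\nu$, and
- $q$ is a vector of $K$ nonnegative multiples of $\delta/(KL)$ with sum at most one.

We set $c(z_n,(S,w,q))=w\,q_n(S)+w_n\,q(k_n)$. A *plan* $y=(y_{j,r})$ assigns a label to each of the $Js$ pilot positions. There are at most $2^K(1+L/\delta)(1+KL/\delta)^K\le(4KL/\delta)^{K+1}$ labels, and hence at most $Y$ plans.

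The *response* $z_n(y)$ of a user $n$ in batch $j$ is the capped action that maximizes

$$
\hat F_n(z_n)=h_n(z_n)-\frac\nu s\sum_{r:\,i_{j,r}\in\mathcal I_n}c(z_n,y_{j,r}). \tag{6}
$$

The subtracted term has the form $\sum_kq_n(k)a(k)+w_nb(k_n)$, with $a,b\ge0$ and $\sum_kb(k)\le\nu$. For a given $k_n$ containing a channel of positive rate, the maximizer is therefore

$$
q_n(k)\propto u_n(k)e^{-a(k)}\ \ (k\in k_n),\qquad p_n=\min\Big\{\bar p_n,\frac1{1+b(k_n)}\Big\}. \tag{7}
$$

Ties between channel sets are broken lexicographically.

**Selecting a plan.** The cluster independently draws $m$ *test pairs* $(n_r,n'_r)$, uniformly from $C^2$. The leader selects a plan that maximizes

$$
V(y)=\frac1m\sum_{r=1}^m\Big[h_{n_r}(z_{n_r}(y))-\log\bar p_{n_r}-\frac\nu2\,\mathbf 1\{n'_r\in\mathcal I_{n_r}\}\,c\big(z_{n_r}(y),z_{n'_r}(y)\big)\Big]. \tag{8}
$$

**Rounding.** A *grid action* is one in which $p_n$ and all $q_n(k)$ are multiples of $1/Q$. To round a profile, each user first rounds $p_n$ down to the grid and computes its actual shares in the resulting profile. It then rounds down all shares except a largest one, which takes the remainder.

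**TABLE I: CLF Algorithm**

| Step | Operation |
|---|---|
| | **Phase I** |
| 1 | Form the clusters and compute the caps. |
| 2 | In each cluster, draw the batches, pilots and test pairs. |
| 3 | Each leader announces a plan $y$ that maximizes (8). |
| 4 | Each user computes $z_n(y)$, and the profile is rounded. |
| | **Phase II** (at each updating time, for each active user $n$) |
| 5 | Draw a uniformly random grid action $z_n'$. |
| 6 | Adopt it with probability $\min\{1,e^{\beta[F_n(z'_n,z_{-n})-F_n(z)]}\}$ (the Metropolis rule). |
| 7 | Broadcast the current action to $\mathcal I_n$. |

Packets pass only between neighbors. Phase I relays information over several hops, while Phase II uses first-neighborhood information only.

Let $\sigma(t)$ be the profile after Phase I and $t$ updating times. Let $\Sigma^*_\xi$ be the set of profiles that have the channel allocation of some $\sigma^*\in\Sigma^*$ and satisfy $\max_n|p_n-p_n^*|<\xi$.

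**Theorem 3.** *Let $1\le M\le K$ and $0<\epsilon\le1/2$, and let the network have $(\Gamma,D)$-bounded independence. Under (5), CLF has the following properties.*

*(a) For every $\xi>0$, if $Q$ and then $\beta$ are chosen large enough,*

$$
\lim_{t\to\infty}\Pr\big(\sigma(t)\in\Sigma^*_\xi\big)\ge1-\xi .
$$

*If $M=1$ and $Q$ is a multiple of $(\max_nd_n+1)!$, then $\Sigma^*_\xi$ can be replaced by $\Sigma^*$.*

*(b) For every $t\ge0$,*

$$
\mathbb E\,\Psi(\sigma(t))\ge\Psi^*-\epsilon N .
$$

*In particular, the expected geometric mean rate is at least $1-\epsilon$ times the optimum.*

*(c) Phase I takes $O(\epsilon^{-1}\log^2(K\Gamma/\epsilon))$ rounds. Its packets have at most $P$ scalars, and user $n$ performs at most $2^P+Pd_n$ operations in it, where $P=\mathrm{poly}(K\Gamma/\epsilon)$. The implied constant and the polynomial depend only on $D$.*

*Proof.* See Appendices A–C. ∎

**Remark 2.** Taking $(\Gamma,D)=(N,0)$ shows that (a) and (b) hold on every graph, with $O(\epsilon^{-1}\log^2(KN/\epsilon))$ rounds but exponential computation. For fixed $\Gamma$ and $D$, the round count and $P$ do not depend on $N$, the degrees or the rates. Splitting the packets then gives $\mathrm{poly}(K/\epsilon)$ rounds with $O(1)$ scalars per packet. Also, by Markov's inequality, at any given $t$ the geometric mean rate is at least $e^{-\epsilon/\theta}$ times the optimum with probability at least $1-\theta$.

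## IV. Limits on Efficiency

We begin with communication. Suppose that $M=1$ and $u_n\equiv1$. Then

$$
\Psi=\sum_n\log\big(p_n(1-p_n)^{d'_n}\big),
$$

where $d'_n$ counts the neighbors of $n$ on its own channel. Hence

$$
\Psi\le-|\{n:d'_n\ge1\}|\log4. \tag{9}
$$

**Proposition 1.** *Let $K=2$, $M=1$ and $u_n\equiv1$, and let $G$ be a cycle of even length $N>4T+2$. If a $T$-round algorithm guarantees $\mathbb E\Psi\ge\Psi^*-\epsilon N$ for every assignment of identifiers, then $2T+1\ge(\log2)/\epsilon$. This holds for any packet length and any amount of computation.*

*Proof.* Here $\Psi^*=0$. Draw the identifiers i.i.d. from a continuous distribution. Two users at distance $2T+1$ have disjoint $T$-hop neighborhoods, so their channels are independent and identically distributed. The two channels agree with probability at least $1/2$. In that event, the path of odd length between the users contains an edge whose endpoints share a channel. By symmetry, the expected number of such edges in the cycle is at least $N/(4T+2)$. At least as many users have $d'_n\ge1$, and (9) finishes the proof. ∎

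We turn to computation. Approximation ratios refer to the geometric mean rate.

**Theorem 4.** *(a) Under $(\Gamma,D)$-bounded independence, any profile in which each user has $p_n=1/(d_n+1)$ and includes its best channel in $k_n$ has approximation ratio at most $eK\Gamma$.*

*(b) Let $K$ and $M$ be part of the input. Unless P = NP, no polynomial-time algorithm has approximation ratio $o(K)$, even for fully connected networks with $u_n(k)\in\{0,1\}$.*

*Proof.* See Appendix D. ∎

**Remark 3.** The computation cannot be polynomial in $N$ and $1/\epsilon$ either, unless NP = RP. Deciding whether a unit disk graph is 3-colorable is NP-complete [17]. Take $K=3$, $M=1$ and $u_n\equiv1$. A 3-colorable graph has $\Psi^*=0$, and by (9) every profile with $\Psi>-\log4$ is a proper coloring. Accuracy $\epsilon=1/(2N)$ would find such a profile with probability greater than $1/2$.

## V. Conclusion

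Announcing rate shares extends the global convergence theorem of [1] to any number of channels per user. Under polynomially bounded independence, the resulting bound on attempt probabilities gives a near-optimal profile in a number of rounds that is independent of network size and density, and nearly optimal in the accuracy. It remains to reduce the degrees of the polynomials. It also remains to determine the dependence on $K$ for fixed $M$, since our hardness proof lets $M$ grow with $K$.

## VI. Appendix

Throughout, $z^*$ is a fixed maximizer of $\Phi$. The profile $z^\circ$ is obtained from it by replacing each $p_n^*$ with $\min\{p_n^*,\bar p_n\}$. For a cluster $C$, let $\Phi_C$ be the potential of the subnetwork induced by $C$.

### A. The Loss Due to Clustering

**Lemma 2.** *There is a random variable $\Lambda$, determined by the clustering, such that $\mathbb E\Lambda\le3\delta N$ and every capped profile $z$ satisfies*

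$$
\Psi^*-\Phi(z)\le\Lambda+\sum_C\big[\Phi_C(z^\circ)-\Phi_C(z)\big].
$$

*Proof.* *Step 1: The number of users in $\partial$.* Fix $n$. For $i\in B(n,\rho+1)$, the variables $W_i=X_ie^{\eta\,\mathrm{dist}(n,i)}$ are independent exponentials with rates $\lambda_i=e^{-\eta\,\mathrm{dist}(n,i)}$. Their total rate $Z$ is at least $e^{-\eta}(d_n+1)$.

For $i\in B(n,\rho-1)$, consider the event that $e^{2\eta}W_i<W_{i'}$ for all other $i'\in B(n,\rho+1)$. These events are disjoint, and the one for $i$ has probability at least $e^{-2\eta}\lambda_i/Z$.

On the event for $i$, every $n'\in B(n,1)$ has leader $i$. Indeed, $i\in B(n',\rho)\subseteq B(n,\rho+1)$, and distances from $n'$ differ from distances from $n$ by at most one. Therefore

$$
\Pr(n\in\partial)\le1-e^{-2\eta}+\frac1Z\sum_{i:\,\mathrm{dist}(n,i)\in\{\rho,\rho+1\}}\lambda_i
\le2\eta+e^{-\eta(\rho-1)}\frac{|B(n,\rho+1)|}{d_n+1}.
$$

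By Lemma 1,

$$
\sum_n\frac{|B(n,\rho+1)|}{d_n+1}=\sum_i\sum_{n\in B(i,\rho+1)}\frac1{d_n+1}\le N\Gamma(\rho+1)^D .
$$

The choice of $\rho$ now gives $\mathbb E|\partial|\le3\eta N$.

*Step 2: Edges between clusters.* We have $c(z_n,z_i)\le w_n+w_i$. A capped user $n\in\partial$ has $d_nw_n\le d_n\log(1+1/d_n)\le1$. Hence

$$
\Phi(z)\ge\sum_C\Phi_C(z)-|\partial|. \tag{10}
$$

*Step 3: The cost of the caps.* For $n$ in a cluster $C$ of size $\nu$, we have $p_n^*(\nu+L)/L\le1+\nu p_n^*/L$. By (2), we also have $(d_n+1)p_n^*\ge1$. Thus

$$
\log\frac{p_n^*}{p_n^\circ}\le\frac{\nu p_n^*}{L}+\mathbf 1\{n\in\partial\}\log\big((d_n+1)p_n^*\big).
$$

The cluster lies within $\rho$ hops of its leader, so (3) gives $\sum_{n\in C}p_n^*\le K\Gamma\rho^D=\delta L$. Lowering attempt probabilities and deleting edges can only reduce the pairwise costs. It follows that

$$
\sum_C\Phi_C(z^\circ)\ge\Psi^*-\delta N-\sum_{n\in\partial}\log\big((d_n+1)p_n^*\big). \tag{11}
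$$

*Step 4: Combining the bounds.* By (10) and (11), the claimed inequality holds with

$$
\Lambda=\delta N+\sum_{n\in\partial}\big[1+\log((d_n+1)p_n^*)\big].
$$

Apply $1+\log x\le x/x_0+\log x_0$ with $x_0=K\Gamma/\delta$, and then (4). This gives $\Lambda\le2\delta N+|\partial|\log(K\Gamma/\delta)$. By Step 1 and the choice of $\eta$, we obtain $\mathbb E\Lambda\le3\delta N$. ∎

### B. The Loss Within a Cluster

**Lemma 3.** *Conditionally on the clustering, the plan $\hat y$ selected in a cluster $C$ of size $\nu$ satisfies*

$$
\mathbb E\,\Phi_C(z(\hat y))\ge\Phi_C(z^\circ)-12\delta\nu .
$$

*Proof.* Within $C$, the cost between a capped action and another capped action or a label lies in $[0,2L/\nu]$.

*Step 1: A comparison plan.* For a capped action $z_i$, let $\lfloor z_i\rfloor$ be the label obtained from $(k_i,w_i,q_i)$ by rounding $w_i$ and $q_i$ down. For every capped $z_n$,

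$$
\big|c(z_n,z_i)-c(z_n,\lfloor z_i\rfloor)\big|\le\frac\delta\nu+\frac L\nu\cdot K\cdot\frac\delta{KL}=\frac{2\delta}\nu. \tag{12}
$$

Start from $z^0=z^\circ$ on $C$. For $j=1,\dots,J$, set $y_{j,r}=\lfloor z^{j-1}_{i_{j,r}}\rfloor$, and obtain $z^j$ from $z^{j-1}$ by letting the users of batch $j$ play their responses (6). This defines a plan $y$ with $z^J=z(y)$. The plan is used only in the analysis. The pilots of batch $j$ are independent of the batch assignment and the earlier pilots, which together determine $z^{j-1}$.

*Step 2: The sampling error.* Condition on the batch assignment and the earlier pilots, and let $n$ be in batch $j$. Its cost against $z^{j-1}$ inside $C$ is $\sum_kq_n(k)a(k)+w_nb(k_n)$, where

$$
a=\sum_{i\in\mathcal I_n\cap C}w_i\mathbf 1_{k_i},\qquad b=\sum_{i\in\mathcal I_n\cap C}q_i
$$

are evaluated at $z^{j-1}$.

Before the labels are rounded, (6) replaces $a$ and $b$ with unbiased estimates $\hat a$ and $\hat b$. These are averages of $s$ independent vectors with Euclidean norms at most $L\sqrt K$ and $\nu$, respectively. Hence

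$$
\mathbb E\|\hat a-a\|_2\le L\sqrt{K/s},\qquad \mathbb E\|\hat b-b\|_2\le\nu/\sqrt s .
$$

Uniformly over the capped actions of $n$, the error in the cost is at most $\|\hat a-a\|_2+(L/\nu)\sqrt K\,\|\hat b-b\|_2$. Its expectation is at most $2L\sqrt{K/s}\le2\delta$. By (12), rounding the labels adds at most $2\delta$.

Let $e_n$ be the resulting uniform error, so that $\mathbb Ee_n\le4\delta$. The response maximizes (6), and $z_n^{j-1}$ is capped. A move by $n$ alone from $z^{j-1}$ to its response therefore lowers $\Phi_C$ by at most $2e_n$.

*Step 3: Simultaneous moves.* The difference $\Phi_C(z^j)-\Phi_C(z^{j-1})$ equals the sum of these unilateral changes, minus

$$
c(z_n^j,z_i^j)-c(z_n^j,z_i^{j-1})-c(z_n^{j-1},z_i^j)+c(z_n^{j-1},z_i^{j-1})
$$

for each edge $\{n,i\}$ inside batch $j$. Each such correction is at most $4L/\nu$. Over all batches, the expected number of these edges is at most $\nu^2/(2J)$. Summing over $j$ gives

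$$
\mathbb E\max_y\Phi_C(z(y))\ge\Phi_C(z^\circ)-8\delta\nu-\frac{2L\nu}J\ge\Phi_C(z^\circ)-10\delta\nu. \tag{13}
$$

*Step 4: Selecting the plan.* Condition on all batches and pilots. For each plan $y$, the terms of (8) are i.i.d. with mean

$$
\bar V(y)=\frac1\nu\Big[\Phi_C(z(y))-\sum_{n\in C}\log\bar p_n\Big].
$$

User $n$ may choose $p_n=\bar p_n$ and put its whole share on a channel with $u_n(k)=1$. Therefore

$$
h_n(z_n(y))\ge\hat F_n(z_n(y))\ge\log\bar p_n-2L .
$$

Also, $h_n(z_n(y))\le\log\bar p_n+\log K$, and $\log K\le L$. So each term of (8) lies in $[-3L,L]$.

By Hoeffding's lemma, $V(y)-\bar V(y)$ is sub-Gaussian with variance proxy $4L^2/m$. The maximal inequality for at most $Y$ such variables gives

$$
\mathbb E\max_y|V(y)-\bar V(y)|\le\sqrt{8L^2\log(2Y)/m}\le\delta .
$$

In expectation, the selected plan thus loses at most $2\delta\nu$ against the best plan. Together with (13), this proves the lemma. ∎

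### C. Proof of Theorem 3

*Step 1: Rounding.* Let $\sigma$ have positive rates and $p_n\ge1/(N+1)$ for all $n$. Rounding $p_n$ down multiplies it by at least $1-(N+1)/Q\ge1/2$, and it does not decrease any success probability. Each log-rate therefore falls by at most $2(N+1)/Q$.

A largest share is at least $1/M$, and rounding raises it by at most $M/Q$. The other shares do not increase. Each relative entropy in (1) is thus at most $\log(1+M^2/Q)$. The rounded profile $z'$ satisfies

$$
\Phi(z')\ge\Psi(\sigma)-N(2N+2+M^2)/Q\ge\Psi(\sigma)-\delta N. \tag{14}
$$

By (2), this applies to optimal profiles. By (7), it also applies to the responses in Phase I, since these have $1/(N+1)\le p_n<1$ and include a channel of positive rate.

Lemmas 2 and 3, the inequality $\Psi\ge\Phi$, and (14) show that the output $z(0)$ of Phase I has finite potential and satisfies

$$
\mathbb E\,\Phi(z(0))\ge\Psi^*-16\delta N. \tag{15}
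$$

*Step 2: The Markov chain.* Let $\Omega$ be the set of grid profiles with finite potential. Each user has at most $2^KQ(Q+1)^K\le(4Q)^{K+1}$ grid actions. By (5), $\log|\Omega|\le\beta\delta N$.

Proposals that leave $\Omega$ are rejected. By Theorem 1, a single-user update is a Metropolis step for the distribution $\pi(z)\propto e^{\beta\Phi(z)}$ on $\Omega$. Active users are not neighbors, so updating them simultaneously is the same as updating them in sequence. Hence $\pi$ is stationary.

Every single-user move within $\Omega$ has positive probability, because the other active users may propose their current actions. From any state, the users can lower their attempt probabilities to $1/Q$ one at a time without leaving $\Omega$. Any two states of $\Omega$ in which all $p_n=1/Q$ are joined by single-user moves, since all pairwise costs are then finite. The chain is therefore irreducible. It has self-loops, so its law converges to $\pi$.

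*Step 3: Part (a).* The complement of $\Sigma^*_\xi$ is compact and contains no maximizer. Thus $\Phi\le\Psi\le\Psi^*-g$ on it, for some $g>0$. By the first inequality in (14), $\max_\Omega\Phi\ge\Psi^*-g/2$ for all large $Q$. The stationary probability of the complement is then at most $|\Omega|e^{-\beta g/2}$, which is at most $\xi$ for all large $\beta$.

If $M=1$ and $(\max_nd_n+1)!$ divides $Q$, then (2) shows that $\Omega$ contains the exact maximizers. Since $\Omega$ is finite, $\pi$ concentrates on them as $\beta\to\infty$.

*Step 4: Part (b).* Condition on $z(0)$, and let $\mu_t$ be the law of $z(t)$. By the data processing inequality, $\mathrm{KL}(\mu_t\|\pi)\le\mathrm{KL}(\mu_0\|\pi)$. With $H$ denoting entropy,

$$
\mathrm{KL}(\mu\|\pi)=-H(\mu)-\beta\,\mathbb E_\mu\Phi+\text{const}.
$$

Since $\mu_0$ is a point mass,

$$
\mathbb E_{\mu_t}\Phi\ge\Phi(z(0))-\frac{\log|\Omega|}\beta\ge\Phi(z(0))-\delta N .
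$$

Combining this with (15) and $\Psi\ge\Phi$ gives a total loss of at most $17\delta N=\epsilon N$. Jensen's inequality then gives $\mathbb Ee^{\Psi/N}\ge e^{-\epsilon}e^{\Psi^*/N}\ge(1-\epsilon)e^{\Psi^*/N}$.

*Step 5: Part (c).* The users run the recursion

$$
x_0(n)=X_n,\qquad x_r(n)=\min\Big\{x_{r-1}(n),\ e^\eta\min_{i\in\mathcal I_n}x_{r-1}(i)\Big\}
$$

for $\rho$ rounds. By induction, $x_r(n)=\min_{i\in B(n,r)}X_ie^{\eta\,\mathrm{dist}(n,i)}$. Forwarding the minimizer's identifier tells every user its leader, which is almost surely unique. One more round determines membership in $\partial$.

Link the pair $(n,r)$ to a pair $(n',r-1)$ that attains the minimum above. These links form a forest. The vertices of level $\rho$ in the tree rooted at $(i,0)$ are exactly the members of the cluster led by $i$. Each user represents one vertex at each level. All trees can therefore perform an upward or a downward pass at once, in $\rho$ rounds, with one packet per user per round.

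Four passes suffice:

1. An upward pass sums the cluster size. For each of the $Js+2m$ pilot and test positions, every member draws a fresh continuous random key, and the pass finds the member with the least key. This gives independent uniform samples.
2. A downward pass announces $\nu$ and the sampled identifiers.
3. An upward pass collects the batch, cap and rates of each test user, and its adjacency to the sampled users. From these the leader can evaluate (8) for every plan.
4. A downward pass announces the selected plan.

Two final rounds exchange the rounded strategies and then the rounded shares. The total is $5\rho+3$ rounds, and

$$
\rho=O\big(\eta^{-1}\log(\Gamma/\eta)\big)=O\big(\epsilon^{-1}\log^2(K\Gamma/\epsilon)\big).
$$

The quantities $L$, $J$, $s$, $\log Y$ and $m$ are polynomial in $K\Gamma/\epsilon$. So are the packet length and the work per neighbor. A response requires examining at most $2^K$ channel sets, and a leader evaluates $2m$ responses for each of at most $Y$ plans. This gives the bound on computation. ∎

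### D. Proof of Theorem 4

*Part (a).* Under any profile, the users who succeed on a given channel in a given slot form an independent set $S$. Hence

$$
\sum_{n\in S}(d_n+1)=\sum_i|S\cap B(i,1)|\le\Gamma N .
$$

Since $u_n\le1$, summing over channels and taking expectations gives $\sum_n(d_n+1)R_n\le K\Gamma N$. By concavity of the logarithm,

$$
\Psi^*\le N\log(K\Gamma)-\sum_n\log(d_n+1).
$$

The stated profile has $R_n\ge p_n\prod_{i\in\mathcal I_n}(1-p_i)$ and $d_nw_n\le1$. Its value is therefore at least $-\sum_n\log(d_n+1)-N$, which proves (a).

*Part (b).* We use the gap form of the hardness of vertex cover [18], [19]. There is a constant $\tau\in(0,1)$ for which the following is NP-hard. Given a graph of maximum degree three on $K$ vertices and an integer $1\le\kappa\le K$, decide whether its minimum vertex cover has size at most $\kappa$ or at least $\kappa+\tau K$.

Create one channel for each vertex and one user for each edge, and make the network fully connected. A user has collision-free rate one on the two endpoints of its edge and zero elsewhere. Set $M=K-\kappa+1$.

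*Case 1: There is a cover of size $\kappa$.* Each user takes the $M-1$ channels outside the cover, together with one of its endpoints in the cover, and sets $p_n=1/3$. At most three users occupy any channel of the cover. Every rate is therefore at least $\frac13(\frac23)^2=\frac4{27}$.

*Case 2: Every cover has size at least $\kappa+\tau K$.* Then $\tau K\le N\le3K/2$. Consider any profile with positive rates, and let

$$
A=\sum_np_n,\qquad A_k=\sum_{n:\,k\in k_n}p_n .
$$

Each user omits $\kappa-1$ channels, so $\sum_k(A-A_k)=(\kappa-1)A$.

Call channel $k$ *light* if $A_k\le\tau A/2$. The number $\ell$ of light channels satisfies $\ell(1-\tau/2)\le\kappa$, and hence $\ell\le\kappa+\tau K/2$. At least $\tau K/2\ge\tau N/3$ edges have no light endpoint. Otherwise, adding one endpoint of each such edge to the light channels would give a cover smaller than $\kappa+\tau K$.

The users of these edges have $R_n\le2p_ne^{1-\tau A/2}$, and all users have $R_n\le2p_n$. The arithmetic–geometric mean inequality gives

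$$
e^{\Psi/N}\le2e\,\frac AN\,e^{-\tau^2A/6}\le\frac{12}{\tau^2N}\le\frac{12}{\tau^3K}.
$$

The optima in the two cases differ by a factor of at least $\tau^3K/81$. An algorithm with ratio $o(K)$ would distinguish them for all large $K$, and the remaining instances have bounded size. ∎

## References

[1] K. Cohen, A. Nedić and R. Srikant, "Distributed learning algorithms for spectrum sharing in spatial random access wireless networks," *IEEE Trans. Automatic Control*, 2017; arXiv:1507.05664.

[2] K. Kar, S. Sarkar and L. Tassiulas, "Achieving proportional fairness using local information in Aloha networks," *IEEE Trans. Automatic Control*, 2004.

[3] I-H. Hou and P. Gupta, "Distributed resource allocation for proportional fairness in multi-band wireless systems," arXiv:1102.2553, 2011.

[4] A.-H. Mohsenian-Rad and V. W. S. Wong, "Distributed multi-interface multi-channel random access using convex optimization," *IEEE Trans. Mobile Computing*, 2011.

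[5] K. Jung, P. Kohli and D. Shah, "Local rules for global MAP: When do they work?" *NIPS*, 2009.

[6] T. Hutchcroft, O. Rospuskova and O. Tamuz, "Local coordination and the geometry of social networks," arXiv:2602.12571, 2026.

[7] F. Kuhn, T. Nieberg, T. Moscibroda and R. Wattenhofer, "Local approximation schemes for ad hoc and sensor networks," *DIALM-POMC*, 2005.

[8] Y.-J. Chang, V. Dani and T. P. Hayes, "Low-distortion clustering in bounded growth graphs," arXiv:2405.05132, 2024.

[9] K. Censor-Hillel, R. Levy and H. Shachnai, "Fast distributed approximation for Max-Cut," arXiv:1707.08496, 2017.

[10] R. M. Neal and G. E. Hinton, "A view of the EM algorithm that justifies incremental, sparse, and other variants," in *Learning in Graphical Models*, 1998.

[11] M. Chiang, C. W. Tan, D. P. Palomar, D. O'Neill and D. Julian, "Power control by geometric programming," *IEEE Trans. Wireless Communications*, 2007.

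[12] G. L. Miller, R. Peng and S. C. Xu, "Parallel graph decompositions using random shifts," *SPAA*, 2013.

[13] S. Arora, D. Karger and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Computer and System Sciences*, 1999.

[14] O. Goldreich, S. Goldwasser and D. Ron, "Property testing and its connection to learning and approximation," *J. ACM*, 1998.

[15] M. M. Halldórsson and C. Konrad, "Distributed large independent sets in one round on bounded-independence graphs," *DISC*, 2015.

[16] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Computing*, 1992.

[17] B. N. Clark, C. J. Colbourn and D. S. Johnson, "Unit disk graphs," *Discrete Mathematics*, 1990.

[18] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoretical Computer Science*, 2000.

[19] M. Chlebík and J. Chlebíková, "Complexity of approximating bounded variants of optimization problems," *Theoretical Computer Science*, 2006.
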